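# A SHORT PROOF OF GROSSBERG'S THEOREM ON THE LEARNING OF A SPATIAL PATTERN

Claude

*Autonomous unpublished manuscript*

(1) *Introduction.*—This note gives a short, self-contained proof of Grossberg's pattern learning theorem (Theorem 1 of reference 1). The theorem concerns a nonlinear network $\mathfrak{M}$ whose activity decays faster than it is regenerated, and which is shown a fixed pattern with bounded, persistent intensity. It asserts that the relative activities of the vertices, and the relative strengths of the edges leaving each vertex, converge to the pattern. Informally, the present treatment has the following features.

(a) *Lower bounds suffice:* The relative activities sum to 1, and so do the weights of the pattern. If no vertex falls short of its share in the limit, then none can exceed it.

(b) *Oscillations need not be followed:* An eventual lower bound on a relative activity passes to the edges. If the bound is too low, the input returns it improved. Each of these steps is one integration.

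(c) *Black vertices fade slowly enough:* A vertex which receives no input, but is active at some time, emits enough signal for its edges to learn.

(d) *One hypothesis can be weakened:* The condition $u>2(\alpha-\beta)$ on the decay rate of the edges is replaced by $u>0$.

(e) *All nonnegative initial data are covered:* The limits are found for all such data for which the equations are defined. They equal the pattern, except possibly on edges leaving a vertex which is never active. No such vertex exists if the initial edge strengths are positive. If zero strengths are allowed, an example shows that this exception must be added to the statement in reference 1.

The separate results of reference 1 on memory and contour enhancement after practice has stopped are neither used nor reproved.

(2) *The Machine.*—Fix $n\ge1$, a time lag $\tau\ge0$, positive constants $\alpha,\beta,u$, and continuous inputs $I_i(t)\ge0$. The vertex $v_i$ of $\mathfrak{M}$ has activity $x_i$. The edge from $v_j$ to $v_i$ has strength $z_{ji}$ and relative strength $y_{ji}$. For $t\ge0$ and $i,j=1,\ldots,n$, these obey

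$$\dot x_i(t)=-\alpha x_i(t)+\beta\sum_{m=1}^n x_m(t-\tau)\,y_{mi}(t)+I_i(t),\tag{1}$$

$$y_{ji}(t)=\frac{z_{ji}(t)}{z_j(t)},\qquad\text{where } z_j=\sum_{m=1}^n z_{jm},\tag{2}$$

$$\dot z_{ji}(t)=-u z_{ji}(t)+\beta x_j(t-\tau)\,x_i(t).\tag{3}$$

By *nonnegative initial data* we mean continuous functions $x_i\ge0$ on $[-\tau,0]$ and numbers $z_{ji}(0)\ge0$, with each $z_j(0)>0$ so that (2) is defined. The total activity is $x=\sum_i x_i$, and the relative activities are $X_i=x_i/x$ wherever $x>0$.

Such data determine a unique solution for all $t\ge0$, and

$$e^{\alpha t}x_i(t)\ \text{ and }\ e^{ut}z_{ji}(t)\ \text{ are nonnegative and nondecreasing for } t\ge0.\tag{4}$$

The verification is routine. Replace the $x$'s and $z$'s on the right sides by their absolute values, except in the two decay terms. The resulting system is locally Lipschitz, and its local solution plainly satisfies (4). Thus the absolute values can be removed, and $z_j(t)\ge z_j(0)e^{-ut}>0$. Since $\sum_i y_{mi}=1$, summation over $i$ gives, with $I=\sum_i I_i$,

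$$\dot x=-\alpha x+\beta x(t-\tau)+I,\qquad \dot z_j=-uz_j+\beta x_j(t-\tau)\,x.\tag{5}$$

(Omitted arguments are always $t$.) The first equation is linear, so $x$ is bounded on finite intervals. By the second, so is $z_j$. The solution therefore continues for all time.

Reference 1 states the learning theorem without proof. Grossberg analyzes these equations in reference 2, and more general ones in references 3 and 4. His method derives differential equations for the ratios $X_i$ and $y_{ji}$, classifies the oscillations of $X_i$ and of the envelopes $\max_j y_{ji}$ and $\min_j y_{ji}$, and then identifies the limits case by case with the help of derivative estimates. (This description rests on recollection of those papers and on Corollary 2 of reference 1; their full texts were not at hand.) The use of the totals (5) is his.

Another route is to regard the ratio equations as a linear consensus system and apply a theorem of Moreau.⁵ That places the work in the consensus theorem. It also requires couplings which are uniformly positive on average, and this needs a further argument at vertices receiving no input. The proof below needs no ratio equations, envelopes, or general convergence theorem.

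(3) *Spatial Patterns.*—As in reference 1, a *pattern* is an input

$$I_i(t)=\theta_iI(t),\qquad \theta_i\ge0,\qquad \sum_{i=1}^n\theta_i=1,\tag{6}$$

with constant weights $\theta_i$. Call $v_j$ *silent* if $x_j(t)=0$ for all $t\ge0$, and *active* otherwise.

THEOREM 1. *Let $\alpha>\beta>0$, $u>0$, $n\ge1$, and $\tau\ge0$. Let the input be a pattern whose intensity $I$ is continuous, nonnegative, and bounded, and satisfies*

$$\int_0^t e^{\alpha s}I(s)\,ds\ge\kappa e^{\alpha t},\qquad t\ge T_0,\tag{7}$$

*for some positive $\kappa$ and $T_0$. Then, for all nonnegative initial data, all the limits $Q_i=\lim_{t\to\infty}X_i(t)$ and $P_{ji}=\lim_{t\to\infty}y_{ji}(t)$ exist, and*

$$Q_i=\theta_i,\qquad P_{ji}=\begin{cases}\theta_i&\text{if } v_j \text{ is active},\\ y_{ji}(\tau)&\text{if } v_j \text{ is silent}.\end{cases}\tag{8}$$

Grossberg's assumptions $u>2(\alpha-\beta)>0$ and $\beta>0$ imply those above, and the assumptions on the input are exactly his. His conclusion for every edge follows as soon as silent vertices are ruled out.

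COROLLARY 1. *Under the hypotheses of Theorem 1, suppose that all $z_{ji}(0)$ are positive. Then*

$$P_{ji}=Q_i=\theta_i,\qquad i,j=1,\ldots,n.\tag{9}$$

*More generally, (9) holds if for each $j$ at least one of $\theta_j$, $x_j(0)$, and $\sum_p\theta_pz_{pj}(0)$ is positive.*

*Proof:* If $x_j(0)>0$, or if $Q_j=\theta_j>0$, then $v_j$ is active. If $\theta_pz_{pj}(0)>0$, then $Q_p>0$ and (4) give $x_p(t-\tau)y_{pj}(t)>0$ for large $t$. By (1), $x_j$ cannot then vanish identically. ∎

Some proviso is necessary in (9). Take $n=2$, $\alpha=2$, $\beta=1$, $u=3$, $I\equiv1$, $(\theta_1,\theta_2)=(1,0)$, and any $\tau$. These choices meet the hypotheses of reference 1, and

$$x_1\equiv1,\quad x_2\equiv0,\quad z_{11}\equiv\tfrac13,\quad z_{12}\equiv z_{21}\equiv0,\quad z_{22}=e^{-3t}$$

is a nonnegative solution with $P_{22}=1\ne\theta_2$. The printed theorem must therefore be read with a tacit convention, such as positive initial edge strengths. Formula (8) yields (9) in every case in which (9) is true.

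(4) *Proof of Learning.*—Assume the hypotheses of Theorem 1. We first record the sizes of the activities.

LEMMA 1. *There is a constant $M$ such that $\kappa\le x(t)\le M$ for $t\ge T_0$. If $v_j$ is active, then $e^{ut}x_j(t)$ is bounded below by a positive constant for large $t$.*

*Proof:* By (1), $\dot x_i+\alpha x_i\ge\theta_iI$. Hence (7) gives $x_i\ge\kappa\theta_i$, and so $x\ge\kappa$, for $t\ge T_0$.

Choose $M$ larger than both $\max_{[-\tau,0]}x$ and $(\sup I)/(\alpha-\beta)$. At a first time when $x=M$, (5) would give $\dot x\le-(\alpha-\beta)M+I<0$, which is impossible. Thus $x<M$ always. Since $u>0$, (5) now shows that every $z_j$ is bounded.

Let $v_j$ be active, and choose $p$ with $\theta_p>0$. For large $t$ we have $x_p(t-\tau)\ge\kappa\theta_p$ and, by (4), $x_j(t)>0$. So by (3) the nonnegative function $e^{ut}z_{pj}$ is eventually strictly increasing, and hence eventually exceeds a positive constant. Since $z_p$ is bounded, there is a $\gamma>0$ such that

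$$\dot x_j+\alpha x_j\ \ge\ \beta x_p(t-\tau)\,\frac{z_{pj}}{z_p}\ \ge\ \gamma e^{-ut}$$

for large $t$. Consequently, for large $t$,

$$x_j(t)\ \ge\ \gamma\int_{t-1}^t e^{-\alpha(t-s)}e^{-us}\,ds\ \ge\ \gamma e^{-\alpha}e^{-ut}.\qquad∎$$

*Proof of Theorem 1:* Fix $i$, and let $q=\liminf_{t\to\infty}X_i(t)$. For any real constant $c$, subtracting $c$ times the equations (5) from (3) and (1) gives

$$\frac{d}{dt}\Big[e^{ut}(z_{ji}-cz_j)\Big]=\beta\,e^{ut}x_j(t-\tau)\;x\;(X_i-c),\tag{10}$$

$$\frac{d}{dt}\Big[e^{\alpha t}(x_i-cx)\Big]=e^{\alpha t}\Big[\beta\sum_{m=1}^n x_m(t-\tau)(y_{mi}-c)+(\theta_i-c)I\Big].\tag{11}$$

*The edges inherit a lower bound.* Let $c<q$, and let $v_j$ be active. By Lemma 1 and the definition of $q$, each of the factors $e^{ut}x_j(t-\tau)$, $x$, and $X_i-c$ in (10) eventually exceeds a positive constant. Hence $e^{ut}(z_{ji}-cz_j)\to+\infty$, and so

$$y_{ji}(t)>c\quad\text{for all large } t.\tag{12}$$

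*The input improves it.* Suppose that $q<\theta_i$, and again let $c<q$. The sum in (11) is eventually nonnegative, because active vertices obey (12) and silent ones contribute nothing for $t\ge\tau$. Integrating (11) and using (7), we find a real constant $C$ such that, for large $t$,

$$e^{\alpha t}(x_i-cx)\ \ge\ C+(\theta_i-c)\int_0^te^{\alpha s}I(s)\,ds\ \ge\ C+(\theta_i-c)\,\kappa e^{\alpha t}.$$

Divide by $e^{\alpha t}x$ and take the lower limit. Since $\kappa\le x\le M$,

$$q-c\ \ge\ (\theta_i-c)\,\kappa/M.$$

As $c$ increases to $q$, the left side tends to zero and the right side to a positive number. This contradiction shows that $q\ge\theta_i$.

*Lower bounds give the limits.* We now have $\liminf X_i\ge\theta_i$ for every $i$. Since the $X_i$ sum to 1,

$$\limsup X_i\ \le\ 1-\sum_{m\ne i}\liminf X_m\ \le\ 1-\sum_{m\ne i}\theta_m\ =\ \theta_i.$$

Thus $Q_i=\theta_i$. If $v_j$ is active, (12) gives $\liminf y_{ji}\ge\theta_i$ for every $i$. Since $\sum_iy_{ji}=1$, the same computation gives $P_{ji}=\theta_i$. If $v_j$ is silent, then $\dot z_{ji}=-uz_{ji}$ for all $i$ and all $t\ge\tau$, so $y_{ji}$ is constant from time $\tau$ on. ∎

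The devices used here are familiar in other settings. The passage from (10) to (12) is the usual argument for l'Hôpital's rule with a divergent denominator. Feeding a lower limit back into the equation is a standard technique for delay equations; see, for example, reference 6. What shortens the proof is the comparison of $x_i$ with $cx$, and of $z_{ji}$ with $cz_j$, for a *constant* $c$. The delayed nonlinear signals then appear in (10) and (11) only as nonnegative multipliers, and Lemma 1 is all that one needs to know about their size.

---

¹ Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Nat. Acad. Sci. USA*, 59, 368–372 (1968).

² Grossberg, S., "A prediction theory for some nonlinear functional-differential equations, II. Learning of patterns," *J. Math. Anal. Appl.*, 22, 490–522 (1968).

³ Grossberg, S., "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Statist. Phys.*, 1, 319–350 (1969).

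⁴ Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

⁵ Moreau, L., "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010 (2004), Theorem 1.

⁶ Faria, T., "A note on permanence of nonautonomous cooperative scalar population models with delays," arXiv:1404.2566 (2014).
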